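\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\QIC}{QIC}
\DeclareMathOperator{\QICZ}{QICZ}
\DeclareMathOperator{\IP}{IP}
\DeclareMathOperator{\AND}{AND}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\title{Standing Waves: Computing Any Function with Vanishing\\
Quantum Information Cost Beyond the Output}
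\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-bit $\AND$ function has $r$-message protocols whose quantum information cost (QIC) on its zero inputs is $O(1/r)$, and Yao and Zhou recently proved that this rate is optimal. Anshu, Ben-David and Kundu conjectured that, for some function, QIC cannot be made small on the zero inputs and on the one inputs simultaneously. They interpreted this as the impossibility of honest-but-curious secure quantum computation.

We refute the conjecture with an efficient construction. Every possibly partial Boolean function with a bounded-error protocol of $q$ qubits has a protocol with $O(q^3\eps^{-2}\log^3(q/\eps))$ qubits and error at most $\eps$ whose QIC is at most $\eps$ under every input distribution on which the function is constant. The new protocol is a quantum walk along the history of the old one, kept in a standing wave.

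The overhead is optimal up to logarithmic factors. For the inner product of $n$-bit strings and $n\le r\le 2^{cn}$, where $c>0$ is a constant, the least such cost with $r$ messages is between $\Omega(n^{3/2}/\sqrt{r\log r})$ and $O(n^{3/2}/\sqrt r)$. The lower bound applies the information potential of Yao and Zhou over an exponentially wide range of scales. Finally, for every fixed total Boolean function not of the form $a(x)\oplus b(y)$, the least cost is $\Theta(1/r)$, with a constant depending on the function.
\end{abstract}

\tableofcontents

\section{Introduction}

Quantum information cost, defined by Touchette~\cite{Tou15}, adds up the information about the inputs carried by all messages of a protocol. In lower bound proofs it is usually evaluated under a distribution on which the function is constant. Such distributions are what make direct-sum arguments work, since dummy instances can be sampled without changing the answer. The resulting quantity is also a measure of privacy: it counts what the parties exchange in addition to the output.

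For classical protocols, conditioning on a Boolean output lowers the information cost by at most two bits. The inner product function $\IP_n$, for example, still costs $\Omega(n)$~\cite{BW12}. Chor and Kushilevitz~\cite{CK91} showed that the only total Boolean functions that two parties can compute privately are those of the form $a(x)\oplus b(y)$.

Quantum protocols behave differently already for $\AND$. Under distributions on its three zero inputs, the cost tends to zero as the number $r$ of messages grows. Braverman, Garg, Ko, Mao and Touchette~\cite{BGKMT15} determined the rate up to logarithmic factors. Yao and Zhou~\cite{YZ26} introduced the information potential and showed that the rate is $\Theta(1/r)$. The mechanism behind the upper bound is the Zeno effect of interaction-free measurement~\cite{EV93,KWHZK95}, and it is one-sided. On inputs with one output the state hardly moves, while on inputs with the other output it moves all the way. This is harmless for $\AND$, which has a single one input. For a general function, nothing in the mechanism protects the inputs on the second side.

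Anshu, Ben-David and Kundu~\cite{ABK21} formulated the two-sided question. They defined $\QICZ(f)$ as the infimum, over protocols for $f$, of the largest QIC under a distribution supported on $f^{-1}(0)$ or on $f^{-1}(1)$. They conjectured that $\QICZ(f)>0$ for some $f$, that is, that secure two-party computation is impossible in this honest-but-curious sense. They also proved a query-to-communication lifting theorem whose bound is proportional to the $\QICZ$ of the gadget.

In this work we show that $\QICZ(f)=0$ for every $f$. We also determine, up to logarithmic factors, how much communication is needed in the worst case to make the cost small.

\subsection{Main result}

Write $\QICZ(\Pi)$ for the largest QIC of a protocol $\Pi$ under a distribution on which the function is constant. Write $\QICZ_r(f)$ for its infimum over protocols with at most $r$ messages and worst-case error at most $1/3$.

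\begin{theorem}\label{thm:main}
Let $f$ be a possibly partial Boolean function and let $q\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $f$ has a zero-error protocol with $q$ qubits. For every integer $T\ge q$, it has a zero-error protocol $\Pi'$ with $O(T)$ messages of $O(1)$ qubits each and
\[
 \QICZ(\Pi')=O\bigl(q^{3/2}/\sqrt T\bigr).
\]
\item[(b)] Suppose that $f$ has a protocol with $q$ qubits and error at most $1/3$. For every $\eps\in(0,1/3]$, it has a protocol $\Pi'$ with error at most $\eps$ and $\QICZ(\Pi')\le\eps$ that communicates $O(q^3\eps^{-2}\log^3(q/\eps))$ qubits.
\end{enumerate}
The constants are universal, and $\Pi'$ uses prior entanglement only if the given protocol does.
\end{theorem}

Every function on a finite domain has a zero-error protocol, so part (a) refutes the conjecture of~\cite{ABK21}.

\begin{corollary}
$\QICZ(f)=0$ for every Boolean function $f$ on a finite domain, even if protocols are required to make no error.
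\end{corollary}

Thus any positive lower bound on QIC under constant-output distributions must use some restriction on the protocol, such as the number of messages. In particular, the bound in the conditional lifting theorem of~\cite{ABK21} is zero for every gadget. This concerns that route to lifting and does not rule out lifting itself.

The next theorem shows that the exponents in Theorem~\ref{thm:main} are the right ones.

\begin{theorem}\label{thm:ip}
There is a constant $c>0$ such that, for all integers $n,r$ with $2\le r\le2^{cn}$,
\[
 \Omega\left(\min\left\{n,\frac{n^{3/2}}{\sqrt{r\log r}}\right\}\right)
 \le\QICZ_r(\IP_n)\le
 O\left(\min\left\{n,\frac{n^{3/2}}{\sqrt r}\right\}\right).
\]
The lower bound allows prior entanglement and messages of any finite size.
\end{theorem}

For large $n$ and $2^{-cn/3}\le\eps\le1$, reaching cost $\eps$ for $\IP_n$ therefore takes $\Omega(n^3\eps^{-2}/\log(n/\eps))$ messages. The lower bound holds for every balanced sign matrix of small spectral norm (Theorem~\ref{thm:spectral}). Some upper limit on $r$ is necessary, because every fixed function eventually does as well as $\AND$.

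\begin{theorem}\label{thm:fixed}
Let $f$ be a total Boolean function on a finite domain. If $f(x,y)=a(x)\oplus b(y)$ for some $a,b$, then $\QICZ_r(f)=0$ for all $r\ge1$. Otherwise $\QICZ_r(f)=\Theta(1/r)$, where the constant in the upper bound depends on $f$.
\end{theorem}

The lower bound in Theorem~\ref{thm:fixed} follows directly from~\cite{YZ26}. Our contribution is the upper bound.

The closest earlier work on privacy is by Klauck~\cite{Kla01}. He measures the information that a party holds at a single moment. He shows that quantum communication does not enlarge the class of perfectly private functions, and that some nonprivate functions become computable when a small leakage is allowed. He also shows that every function is almost privately computable if only the final state is inspected. QIC is more demanding than these measures, since it charges for every message, even when the information is later returned. Our results concern classical inputs and parties who follow the purified protocol, and both parties may learn the output. They make no claim about parties who deviate or supply superposed inputs, so they are consistent with the impossibility results of~\cite{Lo97,SSS09}.

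\subsection{Technical Contribution}

Running a protocol with small amplitude and repeating does not reduce its cost, because each trial costs in proportion to its chance of producing the answer. We instead create a small informative branch once and then use it many times.

Place the $q+1$ intermediate states of the given protocol along a path, as in Feynman's clock~\cite{Fey85}. Almost all the weight sits at position $0$, where nothing has been communicated. A little weight is spread over the path. On one inputs it occupies the lower end of every link, and on zero inputs the upper end. Each link therefore has an empty end, so a rotation of the link by an angle $\varphi$ moves only a fraction $\sin^2\varphi$ of its weight. Using teleportation, we implement the rotation so that only the weight that moves is charged. The parties do not need to know which end is empty.

The same rotation acts to \emph{first} order in $\varphi$ on the inner product between the two waves. These first-order terms cancel at interior positions. At the top they can be discarded, because the output is available there. At position $0$ they accumulate. After $T$ steps the heavy branch holds orthogonal states for the two outputs, although little weight has crossed any link.

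The alternating pattern is that of the zero-energy waves of Farhi, Goldstone and Gutmann~\cite{FGG08}. Small reusable branches appear as catalysts in weak coin flipping~\cite{Moc07} and in query algorithms~\cite{BY23}. The new ingredient is a link operation whose information cost is quadratic in $\varphi$ for both outputs.

For the lower bound we start from the resolvent method of Petz~\cite{Pet86}, as applied to protocols by Yao and Zhou~\cite{YZ26}. Their key observation is that the gap created by a message is a squared distance between two optimizers. They keep the resolvent parameter $s$ in $[1,2]$. We let $\ln s$ range over an interval of length $\Theta(n)$ and use the optimizer as a filter, which extracts the part of the state in which Bob knows more than $\ln s$ about Alice's input. Our progress measure is the inner product of these parts for the two outputs.

Parts at well separated scales are almost orthogonal, even when they come from different distributions (Lemma~\ref{lem:orthogonal}). A message can therefore make progress only through the weight near scale $s$. If the cost is $I$, then at a typical scale the gaps sum to $O(I/n)$ and the nearby weight is $O(I\log r/n^2)$. Cauchy--Schwarz gives $I^2r\log r=\Omega(n^3)$.

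\section{Preliminaries}

All spaces are finite-dimensional, and entropies use natural logarithms. For matrices, $\langle M,N\rangle=\Tr M^\dagger N$. The corresponding norm is $\norm{\cdot}$, and the operator norm is $\norm{\cdot}_\infty$.

\subsection{Quantum communication protocols}

We use the model of~\cite{Tou15,YZ26}. Alice and Bob hold classical inputs in registers $X$ and $Y$ and may share an input-independent pure state. They apply local isometries and exchange messages $C_1,\dots,C_r$, and Bob measures the output at the end. Nothing is discarded. Protocols are \emph{safe}, meaning that $X$ and $Y$ are used only as controls. This loses no generality~\cite[Proposition~9]{LT17}. Errors are worst-case over the domain of the function.

In our constructions, all instructions are carried out coherently. A message register travels back and forth on a fixed schedule. To send some qubits, a party swaps them into this register, and the other party swaps them out into blank qubits. In a branch where an instruction does not apply, the register stays blank. The schedule thus leaves no record of the branch. A \emph{copy} of a register always means a copy in the standard basis.

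\subsection{Quantum information complexity}

For a distribution $\mu$, the inputs are purified as $\sum_{x,y}\sqrt{\mu(x,y)}\ket{x,y}_{XY}\ket{x,y}_{R_XR_Y}$. Put $R=R_XR_Y$.

\begin{definition}[\cite{Tou15,ABK21}]
Let $S_i$ consist of the registers of the receiver of $C_i$ before it arrives. Then
\[
 \QIC(\Pi,\mu)=\frac12\sum_{i=1}^rI(R:C_i\mid S_i).
\]
For a protocol computing $f$, let $\QICZ(\Pi)$ be the maximum of $\QIC(\Pi,\mu)$ over all $\mu$ supported on $f^{-1}(0)$ or on $f^{-1}(1)$.
\end{definition}

The global state is pure, so $I(R:C_i\mid S_i)$ is unchanged if $S_i$ is replaced by the registers that the sender retains. Each of these terms lies in $[0,2\ln\dim C_i]$.

All our upper bounds are obtained from the following lemma.

\begin{lemma}\label{lem:sectors}
Suppose that, while $C$ is in transit, both parties hold the same label $k$, so that the global state is $\sum_k\sqrt{p_k}\ket k\ket k\ket{\Omega_k}$. Call $C$ \emph{free in sector $k$} if the registers split into two groups, one containing $C$ and the other containing $R$, across which $\ket{\Omega_k}$ is a product state. Then $C$ contributes at most
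\[
 \ln\dim C\cdot\sum_{k:\ C\text{ is not free in sector }k}p_k
\]
to the quantum information cost.
\end{lemma}

\begin{proof}
Once the sender's registers are traced out, the receiver's label is classical. Hence $I(R:C\mid S)=\sum_kp_kI(R:C\mid S)_{\Omega_k}$. The terms of free sectors vanish by additivity of entropy. The other terms are at most $2\ln\dim C$.
\end{proof}

We also use the standard subadditivity of QIC (see~\cite{BGKMT15}).

\begin{lemma}\label{lem:subadditive}
Running $\Pi_1$ and then $\Pi_2$ on the same inputs, with separate workspaces, costs at most $\QIC(\Pi_1,\mu)+\QIC(\Pi_2,\mu)$.
\end{lemma}

\begin{proof}
Consider a message $C$ of $\Pi_2$, sent for instance to Bob, and let $A_1B_1$ be the workspace of $\Pi_1$. The chain rule gives $I(R:C\mid YB_2B_1)\le I(RA_1B_1:C\mid YB_2)$. Since $R$ contains a copy of both inputs, $A_1B_1$ can be produced by an isometry on $R$. The right side is therefore the term of $C$ in $\Pi_2$ alone.
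\end{proof}

\section{The Standing-Wave Protocol}

Fix a protocol $\Pi$ with $q$ qubits of communication. We may assume that it is unitary and sends one qubit at a time. Each party has a \emph{port} qubit, and a transmission swaps the two ports at a moment when the receiver's port is $\ket0$. Let $\ket{\Psi_h}$ be the state of the workspaces after $h$ transmissions, with the dependence on $(x,y)$ suppressed. Then
\[
 \ket{\Psi_h}=\mathrm{SWAP}\cdot U_h\ket{\Psi_{h-1}}\qquad(1\le h\le q),
\]
where $U_h$ is a tensor product of two local input-controlled unitaries. The output is a projective measurement by Bob on $\ket{\Psi_q}$.

In the new protocol, both parties hold a \emph{position} $h\in\{0,\dots,q\}$. Bob also holds a \emph{coin}, whose basis consists of two \emph{arrows} $\up,\dn$ and two \emph{idle} states $\circ_0,\circ_1$. Write $\ket{h,d}$ for the state with position $h$, coin $d$ and workspace $\ket{\Psi_h}$, extended linearly in $d$. A third entry, when present, is the state of a two-qubit register $G$ held by Bob. Otherwise $G$ is in the state $\ket0$. Put
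\[
 \ket g=\frac12\sum_{k=0}^3\ket k,\qquad\text{so that}\qquad\langle0|g\rangle=\frac12.
\]

\subsection{A weak hop}

\begin{lemma}\label{lem:hop}
For every angle $\varphi$, there is a subprotocol with $O(1)$ messages of $O(1)$ qubits that acts on every input as
\begin{align*}
 \ket{h,\up}&\mapsto\cos\varphi\,\ket{h,\up,0}+\sin\varphi\,\ket{h+1,\dn,g}&&(0\le h<q),\\
 \ket{h,\dn}&\mapsto\cos\varphi\,\ket{h,\dn,0}-\sin\varphi\,\ket{h-1,\up,g}&&(0<h\le q),\\
 \ket{h,\circ_i}&\mapsto\ket{h,\circ_i,0}&&(0\le h\le q).
\end{align*}
Suppose that it is applied to a superposition of these states whose coefficients are the same for all inputs in $\supp\mu$. Suppose also that only one of the two arrows occurs, with total weight $p$. Then the subprotocol contributes $O(p\sin^2\varphi)$ to the cost under $\mu$.
\end{lemma}

\begin{proof}
Let $\ket\Phi=(\ket{00}+\ket{11})/\sqrt2$, and let $P_0=I,P_1,P_2,P_3$ be the Pauli matrices. The teleportation identity~\cite{BBCJPW93} is
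\begin{equation}\label{eq:teleport}
 \ket\psi_1\ket\Phi_{23}=\frac12\sum_{k=0}^3(P_k\otimes I)\ket\Phi_{12}\otimes P_k^\dagger\ket\psi_3.
\end{equation}
By linearity it also holds when the first qubit is entangled with other registers. Say that link $\ell$ joins $(\ell-1,\up)$ to $(\ell,\dn)$. The parties proceed as follows.
\begin{enumerate}
\item Bob sends Alice a copy of the coin. If it is idle, they wait until Step~6. Otherwise each replaces the position by the link index $\ell$, and they apply $U_\ell$ if the arrow is $\up$.

The $\ell$-th transmitted qubit of $\Pi$ is now in one port, and the other port is $\ket0$. Define the \emph{holder} to be the sender of this qubit if the arrow is $\up$, and its receiver if the arrow is $\dn$. The qubit is in the holder's port.
\item The party who is not the holder prepares $\ket\Phi$ on its port and an auxiliary qubit $E$. If this party is Alice, she sends $E$ to Bob.
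\item Alice sends her copy of the arrow, keeping $\ell$ and the bit that says that the coin is not idle. Bob applies
\[
 \ket{\up\up}\mapsto\cos\varphi\ket{\up\up}+\sin\varphi\ket{\dn\dn},\qquad
 \ket{\dn\dn}\mapsto\cos\varphi\ket{\dn\dn}-\sin\varphi\ket{\up\up}
\]
and returns her copy. From now on, the holder is defined by the new arrow.
\item If Alice is not the holder, Bob sends her $E$. The party who is not the holder applies $(P_k\otimes I)\ket\Phi\mapsto\ket k$ to its port and $E$, swaps these two qubits into a blank register $G$, and sends $G$ to the holder. Controlled on $G$, the holder applies $P_k$ to its port. If Alice now has $G$, she passes it to Bob.
\item They undo $U_\ell$ if the arrow is $\up$, and convert $\ell$ back to a position.
\item Alice returns her copy of the coin, and Bob erases it using his own.
\end{enumerate}

Suppose that the arrow did not change in Step~3. Then Step~4 acts on the pair created in Step~2, so it produces $\ket0_G$ and leaves the transmitted qubit in place. Suppose that the arrow changed. Then the holder changed too, and by~\eqref{eq:teleport} Step~4 moves the qubit to the other port and produces $\ket g_G$. This proves the stated action.

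We bound the cost using Lemma~\ref{lem:sectors}. In Steps~1 and~6, take the position as the label. In sector $h$ the workspace is $\ket{\Psi_h}$, and the two coins and $G$ are in an input-independent pure state. Both messages are therefore free.

In Steps~2 and~3, the label is the idle bit together with the position or link index. Messages in idle sectors are blank. In the sector of a link, only one arrow is present at the start. Hence the new pair $\ket\Phi$ is in a product with all other registers. The same is true of the two copies of the arrow, both before and after the rotation. These messages are also free.

In Step~4, add the new arrow to the label. If the arrow did not change, every message is blank, or half of the pair $\ket\Phi$, or $\ket0_G$, and so it is free. The sectors in which the arrow changed have total weight $p\sin^2\varphi$.
\end{proof}

\subsection{The wave}

Let $T\ge q$. Choose $\varphi\in(0,\pi/2)$ with $\tan\varphi=\frac12\sqrt{q/T}$, and put
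\[
 \kappa=\tfrac12a^2\sin\varphi\cos\varphi,\qquad j=a^2\sin^2\varphi,\qquad\omega=qa^2+Tj,
\]
where $a>0$ is determined by $T\kappa+\omega=1$. Then $\kappa\le1/T$ and $j=\kappa\sqrt{q/T}\le\kappa$. Moreover $a^2=2\kappa(1+\tan^2\varphi)/\tan\varphi\le5/\sqrt{qT}$. Consequently
\begin{equation}\label{eq:weights}
 Tj\le\sqrt{q/T},\qquad\omega\le6\sqrt{q/T}.
\end{equation}

For $0\le t\le T$, choose vectors $u_t^0,u_t^1$ in the span of the idle coin states with
\begin{equation}\label{eq:gram}
 \norm{u_t^0}^2=T\kappa+tj,\qquad\norm{u_t^1}^2=T\kappa-tj,\qquad\langle u_t^0,u_t^1\rangle=(T-t)\kappa.
\end{equation}
They exist because $0\le(T-t)\kappa\le T\kappa-tj\le T\kappa+tj$. Note that $u_0^0=u_0^1$ and $u_T^0\perp u_T^1$. Define the unit vectors
\begin{align*}
 \ket{W_t^0}&=\ket{0,u_t^0}+a\sum_{h=1}^{q}\ket{h,\dn}+\sqrt{(T-t)j}\,\ket{q,\circ_0},\\
 \ket{W_t^1}&=\ket{0,u_t^1}+a\sum_{h=0}^{q-1}\ket{h,\up}+\sqrt{(T+t)j}\,\ket{q,\circ_1}.
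\end{align*}

At some points the workspace is $\ket{\Psi_q}$ and Bob applies a unitary to his additional registers, controlled on the output of $\Pi$. We call this \emph{consulting} the output. In the next two lemmas we fix $z\in\{0,1\}$ and analyze the \emph{ideal run}, in which every consultation is replaced by the unitary for the constant $z$. No other operation depends on $z$. The cost bounds for the ideal run hold under every input distribution.

\begin{lemma}\label{lem:prepare}
The ideal run can prepare $\ket{W_0^z}$ with one consultation and $O(q)$ messages of $O(1)$ qubits, at cost $O(q\omega)$.
\end{lemma}

\begin{proof}
Bob prepares a qubit $\sqrt{1-\omega}\ket0+\sqrt\omega\ket1$ and sends Alice a copy. In branch $0$, he sets his position to $0$ and his coin to $u_0^0/\norm{u_0^0}$. In branch $1$, the parties run $\Pi$. Consulting the output, Bob prepares his position and coin with the coefficients of $(\ket{W_0^z}-\ket{0,u_0^z})/\sqrt\omega$. They then run $\Pi$ backwards.

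The workspace is now $\ket{\Psi_0}$ in both branches. Alice returns her copy of the branch qubit. Bob erases both copies, which is possible because branch $0$ is exactly the event that the position is $0$ and the coin is idle. He sends Alice a copy of the position, one qubit at a time. Finally, controlled on the position $h$, they run $\Pi$ through its first $h$ transmissions.

While the branch qubit or the position is being sent, the additional registers are in a product with the inputs and the workspace, so these messages are free. Each of the other $O(q)$ messages is blank outside sectors of total weight at most $\omega$. Lemma~\ref{lem:sectors} gives the bound.
\end{proof}

\begin{lemma}\label{lem:cycle}
For $0\le t<T$, the ideal run can transform $\ket{W_t^z}$ into $\ket{W_{t+1}^z}$ with one consultation and $O(1)$ messages of $O(1)$ qubits, at cost $O(qj)$.
\end{lemma}

\begin{proof}
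Apply Lemma~\ref{lem:hop}. Only one arrow occurs in $\ket{W_t^z}$, with weight $qa^2$, so the cost is $O(qj)$. Bob then applies a unitary to the coin and $G$, controlled on the position. It suffices to check at each position that the current and the desired vectors have the same Gram matrix.

At a position $0<h<q$, the current vectors for $z=0$ and $z=1$ are
\[
 a(\cos\varphi\ket{\dn,0}-\sin\varphi\ket{\up,g}),\qquad
 a(\cos\varphi\ket{\up,0}+\sin\varphi\ket{\dn,g}).
\]
Both have norm $a$, and their inner product is $-\kappa+\kappa=0$. A single unitary maps them to $a\ket{\dn,0}$ and $a\ket{\up,0}$.

At position $0$, the current vectors are
\[
 \ket{u_t^0,0}-a\sin\varphi\ket{\up,g},\qquad\ket{u_t^1,0}+a\cos\varphi\ket{\up,0}.
\]
Their squared norms are $\norm{u_t^0}^2+j$ and $\norm{u_t^1}^2-j+a^2$. Their inner product is $\langle u_t^0,u_t^1\rangle-\kappa$. By~\eqref{eq:gram}, a single unitary maps them to $\ket{u_{t+1}^0,0}$ and $\ket{u_{t+1}^1,0}+a\ket{\up,0}$.

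At position $q$, Bob consults the output, so only the norms have to agree. For $z=0$, the squared norm is $a^2\cos^2\varphi+(T-t)j=a^2+(T-t-1)j$. For $z=1$, it is $a^2\sin^2\varphi+(T+t)j=(T+t+1)j$. These are the desired values.
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The protocol $\Pi'$ consists of the preparation in Lemma~\ref{lem:prepare} and the $T$ steps in Lemma~\ref{lem:cycle}. It has $O(T)$ messages of $O(1)$ qubits. At every position, the coin vectors of $\ket{W_T^0}$ and $\ket{W_T^1}$ are orthogonal. In the ideal run, Bob therefore finds $z$ with certainty by measuring his position and coin. By~\eqref{eq:weights}, the ideal run costs
\[
 O(q\omega+Tqj)=O\bigl(q^{3/2}/\sqrt T\bigr).
\]
If $\Pi$ makes no error, the actual run on $f^{-1}(z)$ equals the ideal run for $z$. This proves (a).

For (b), first reduce the error of $\Pi$ to $T^{-10}$ by repetition. The resulting protocol has $q'=O(q\log T)$ qubits, and we apply the construction to it. Take $T=\lceil C_0q^3\eps^{-2}\log^3(q/\eps)\rceil$ for a large constant $C_0$, so that $T\ge q'$.

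Fix an input in $f^{-1}(z)$. On a state of the ideal run, an actual and an ideal consultation give vectors at distance at most $2T^{-5}$. There are $T+1$ consultations, so the two runs stay within distance $\delta=O(T^{-4})$ throughout. The same holds for the purified states under any $\mu$ supported on $f^{-1}(z)$. In particular, the error is $O(T^{-4})$.

The Alicki--Fannes inequality~\cite{AF04} says that a conditional entropy $S(C\mid\cdot)$ changes by $O(\delta\ln\dim C+\delta\ln(1/\delta))$ between states at a small trace distance $\delta$. Since $I(R:C_i\mid S_i)=S(C_i\mid S_i)-S(C_i\mid RS_i)$ and $\dim C_i=O(1)$, each term of the cost changes by $O(\sqrt\delta)=O(T^{-2})$. Hence
\[
 \QICZ(\Pi')=O\bigl((q\log T)^{3/2}/\sqrt T+1/T\bigr).
\]
For sufficiently large $C_0$, both this cost and the error are at most $\eps$.
\end{proof}

\section{Information Potential at Many Scales}

Let $(v_x)_{x\in\mathcal X}$ be unit vectors in $\mathcal A\otimes\mathcal B$, and let $x$ be uniform. We regard a bipartite vector as a matrix with rows indexed by $\mathcal A$ and columns by $\mathcal B$. Operators on $\mathcal A$ then act by left multiplication. Put
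\[
 \rho_x=v_x^\dagger v_x,\qquad\sigma=\E_x\rho_x,\qquad
 w=|\mathcal X|^{-1/2}\sum_x\ket x\otimes v_x,
\]
where $\ket x$ belongs to the row space, so that $w^\dagger w=\sigma$. Up to transposition, $\rho_x$ is the reduced state on $\mathcal B$. The information that $\mathcal B$ holds about $x$ is thus $\chi=\E_xD(\rho_x\Vert\sigma)$.

\begin{definition}
For $s>0$, the \emph{high part} of $v_x$ and the \emph{potential at scale $s$} are
\[
 H_{x,s}=\int_0^\infty v_x\rho_xe^{-t\rho_x}e^{-ts\sigma}\,dt,\qquad
 V_s=\E_x\langle v_x,H_{x,s}\rangle.
\]
\end{definition}

In the notation of~\cite{YZ26}, $V_s=\frac1{1+s}+\frac{s^2}{(1+s)^2}\E_x\mathcal F_s(\rho_x,\sigma)$. We do not need this identity, and we prove the properties that we use.

\subsection{Spectral and variational representations}

\begin{lemma}\label{lem:spectral}
We have $\norm{H_{x,s}}\le1$. For $s\le s'$,
\[
 \E_x\norm{H_{x,s}-H_{x,s'}}^2\le V_s-V_{s'},
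\]
so $V_s$ is nonincreasing. Moreover $\chi=\int_0^\infty\bigl(V_s-\frac1{1+s}\bigr)\frac{ds}s$.
\end{lemma}

\begin{proof}
Write $\rho_x=\sum_ip_i\ket{e_i}\bra{e_i}$ and $\sigma=\sum_km_k\ket{f_k}\bra{f_k}$. The matrices $v_{ik}=v_x\ket{e_i}\langle e_i|f_k\rangle\bra{f_k}$ are mutually orthogonal and sum to $v_x$. Their squared norms are $p_i|\langle e_i|f_k\rangle|^2$. If $v_{ik}\ne0$, then $L_{ik}=p_i/m_k$ is finite and positive, because $\supp\rho_x\subseteq\supp\sigma$. Integration gives
\begin{equation}\label{eq:spectral}
 H_{x,s}=\sum_{i,k}\frac{L_{ik}}{L_{ik}+s}\,v_{ik},\qquad
 V_s=\E_x\sum_{i,k}\frac{L_{ik}}{L_{ik}+s}\norm{v_{ik}}^2.
\end{equation}
The multipliers lie in $[0,1]$, and so do their decrements from $s$ to $s'$. This proves the two inequalities. The last claim follows from $\chi=\E_x\sum_{i,k}\norm{v_{ik}}^2\ln L_{ik}$ and $\ln L=\int_0^\infty(\frac L{L+s}-\frac1{1+s})\frac{ds}s$.
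\end{proof}

The next lemma is a variational formula of the kind used in~\cite{Kos86,YZ26}, written on the purifying side. It shows that the remaining part $v_x-H_{x,s}$ comes from the single vector $w$ by a bounded operator on the rows.

\begin{lemma}\label{lem:variational}
For operators $M:\mathbb C^{\mathcal X}\otimes\mathcal A\to\mathcal A$, let
\[
 Q_x(M)=\norm{v_x-Mw}^2+s^{-1}\norm{M^\dagger v_x}^2.
\]
There is an operator $M_x$ with $\norm{M_x}_\infty\le\sqrt s/2$ such that $H_{x,s}=v_x-M_xw$ and $Q_x(M_x)=\langle v_x,H_{x,s}\rangle$. For every $M$,
\[
 Q_x(M)\ge Q_x(M_x)+\norm{(M-M_x)w}^2.
\]
\end{lemma}

\begin{proof}
Set $M_x=s\int_0^\infty v_xe^{-t\rho_x}e^{-ts\sigma}w^\dagger\,dt$. For unit vectors $\alpha,\beta$, singular value decompositions give
\[
 \int_0^\infty\norm{e^{-t\rho_x}v_x^\dagger\alpha}^2dt\le\frac12,\qquad
 \int_0^\infty\norm{e^{-ts\sigma}w^\dagger\beta}^2dt\le\frac1{2s}.
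\]
The norm bound follows by Cauchy--Schwarz. Integrating the derivative of $v_xe^{-t\rho_x}e^{-ts\sigma}$ gives $v_x=H_{x,s}+M_xw$.

The definitions also give $H_{x,s}w^\dagger=s^{-1}v_xv_x^\dagger M_x$. This identity cancels the terms linear in $N$ in
\[
 Q_x(M_x+N)=Q_x(M_x)+\norm{Nw}^2+s^{-1}\norm{N^\dagger v_x}^2.
\]
It also yields $Q_x(M_x)=\langle H_{x,s},H_{x,s}\rangle+\langle M_xw,H_{x,s}\rangle=\langle v_x,H_{x,s}\rangle$.
\end{proof}

\subsection{Orthogonality of separated scales}

The high parts are almost orthogonal to everything that bounded row operators can produce from one vector. That vector need not be related to the family $(v_x)$.

\begin{lemma}\label{lem:orthogonal}
Let $u\in\mathcal A'\otimes\mathcal B$ be any unit vector, and let $N_x:\mathcal A'\to\mathcal A$ satisfy $\norm{N_x}_\infty\le b$. Then
\[
 \E_x|\langle N_xu,H_{x,s}\rangle|\le\frac b{2\sqrt s}.
\]
\end{lemma}

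\begin{proof}
We have
\[
 \langle N_xu,H_{x,s}\rangle=\int_0^\infty\Tr\Bigl[\bigl(N_x^\dagger v_x\rho_x^{1/2}e^{-t\rho_x}\bigr)\bigl(\rho_x^{1/2}e^{-ts\sigma}u^\dagger\bigr)\Bigr]dt.
\]
Apply Cauchy--Schwarz jointly to the trace, the integral and the expectation. The squared norms of the two factors are at most
\[
 b^2\,\E_x\int_0^\infty\Tr(\rho_x^2e^{-2t\rho_x})\,dt=\frac{b^2}2
 \qquad\text{and}\qquad
 \int_0^\infty\Tr(u\sigma e^{-2ts\sigma}u^\dagger)\,dt\le\frac1{2s},
\]
where the second bound uses $\E_x\rho_x=\sigma$.
\end{proof}

\subsection{The effect of one message}

Consider two families $(v_x^0)$ and $(v_x^1)$ in the same space. Each has its own $\sigma^z$, $w^z$, $H^z_{x,s}$ and $V_s^z$. Our progress measure is the \emph{overlap}
\[
 \Gamma_s=\E_x\langle H^0_{x,s},H^1_{x,s}\rangle.
\]
Suppose that the space is $\mathcal A\otimes C\otimes\mathcal B$. We use the superscript $-$ when $C$ is grouped with $\mathcal A$, and $+$ when it is grouped with $\mathcal B$. In both cases the high parts are vectors in this same space.

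\begin{lemma}\label{lem:message}
The gaps $g_s^z=V_s^{z,+}-V_s^{z,-}$ are nonnegative, and
\begin{equation}\label{eq:crude}
 |\Gamma_s^+-\Gamma_s^-|\le\sqrt{g_s^0}+\sqrt{g_s^1}.
\end{equation}
For $K\ge1$, put $\nu_s^z=V_s^{z,-}-V_{Ks}^{z,-}$. Then also
\begin{equation}\label{eq:fine}
 |\Gamma_s^+-\Gamma_s^-|\le\sqrt{g_s^0\nu_s^1}+\sqrt{g_s^1\nu_s^0}+\sqrt{g_s^0g_s^1}+K^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The operator $M_x^{z,+}\otimes I_C$ is a candidate in Lemma~\ref{lem:variational} for the grouping $-$, with the same objective value as for the grouping $+$. Put
\[
 \Delta_x^z=H_{x,s}^{z,+}-H_{x,s}^{z,-}=\bigl(M_x^{z,-}-M_x^{z,+}\otimes I_C\bigr)w^z.
\]
That lemma gives $\E_x\norm{\Delta_x^z}^2\le g_s^z$. High parts have norm at most one, so~\eqref{eq:crude} follows.

For~\eqref{eq:fine}, expand
\[
 \Gamma_s^+-\Gamma_s^-=\E_x\langle\Delta_x^0,H_{x,s}^{1,-}\rangle+\E_x\langle H_{x,s}^{0,-},\Delta_x^1\rangle+\E_x\langle\Delta_x^0,\Delta_x^1\rangle.
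\]
The last term is at most $\sqrt{g_s^0g_s^1}$ in absolute value. In the first term, write
\[
 H_{x,s}^{1,-}=\bigl(H_{x,s}^{1,-}-H_{x,Ks}^{1,-}\bigr)+H_{x,Ks}^{1,-}.
\]
By Lemma~\ref{lem:spectral}, the bracket contributes at most $\sqrt{g_s^0\nu_s^1}$. The vector $\Delta_x^0$ is obtained from $w^0$ by an operator of norm at most $\sqrt s$ that does not act on $\mathcal B$. By Lemma~\ref{lem:orthogonal} at scale $Ks$, the remaining contribution is at most $1/(2\sqrt K)$. The second term is symmetric.
\end{proof}

\section{Lower Bound for Inner Product}

\begin{theorem}\label{thm:spectral}
There is a constant $c_0>0$ with the following property. Let $f:\mathcal X\times\mathcal Y\to\{0,1\}$, and suppose that every row and column of $F=((-1)^{f(x,y)})$ sums to zero. Put $\lambda=\norm F_\infty/\sqrt{|\mathcal X||\mathcal Y|}$ and $\Lambda=\ln(1/\lambda)$. Let $\mu_z$ be uniform on $f^{-1}(z)$. If $\Pi$ computes $f$ with error at most $1/3$ using at most $r$ messages, where $2\le r\le\lambda^{-c_0}$, then
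\[
 \max_{z\in\{0,1\}}\QIC(\Pi,\mu_z)=\Omega\left(\min\left\{\Lambda,\frac{\Lambda^{3/2}}{\sqrt{r\log r}}\right\}\right).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:subadditive}, we may reduce the error to $1/100$ while multiplying $r$ and the cost by a constant. Let $r$ and $I=\max_z\QIC(\Pi,\mu_z)$ refer to the new protocol. Put $L=\Lambda/4$ and $K=(20r)^2$. The hypothesis implies $\Lambda\ge(\ln2)/c_0$. By choosing $c_0$ small, we can therefore ensure that
\begin{equation}\label{eq:regime}
 \ln K\le L,\qquad6400\,r\lambda\le1,\qquad4\sqrt\lambda+2\sqrt{2/L}\le\frac1{20}.
\end{equation}
Divide $[\Lambda/2,3\Lambda/2]$ into consecutive intervals $J_1,J_2,J_3,J_4$ of length $L$.

At a moment when no message is in transit, let $\ket{\psi_{xy}}_{AB}$ be the workspace state on input $(x,y)$. Define the unit vectors
\[
 v_x^z=\sqrt{2/|\mathcal Y|}\sum_{y:f(x,y)=z}\ket{\psi_{xy}}_{AB}\ket{y,y}_{YR_Y},
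\]
with $\mathcal A=A$ and $\mathcal B=BYR_Y$. A local operation of Alice applies to $v_x^z$ an isometry on $\mathcal A$ that depends only on $x$. A local operation of Bob applies an isometry on $\mathcal B$ that depends on neither $x$ nor $z$. In both cases the high parts undergo the same isometry. Hence $V_s^z$ and $\Gamma_s$ change only when a message is transferred.

\paragraph{The gaps.}
Let $g_{i,s}^z$ and $\nu_{i,s}^z$ be the quantities of Lemma~\ref{lem:message} for the message $C_i$, whatever its direction. Let $B_i$ be Bob's workspace without $C_i$. By Lemma~\ref{lem:spectral} and the chain rule, under $\mu_z$,
\[
 \int_0^\infty g_{i,s}^z\frac{ds}s=\chi^{z,+}-\chi^{z,-}=I(R_X:C_i\mid R_YYB_i)\le I(R:C_i\mid YB_i).
\]
The right side is twice the contribution of $C_i$ to the cost. Therefore
\begin{equation}\label{eq:gaps}
 \sum_{i=1}^r\int_0^\infty g_{i,s}^z\frac{ds}s\le2I.
\end{equation}

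\paragraph{The initial state.}
First ignore the initial workspace state. Then $v_x^z$ is the row vector $(e+(-1)^zF_x)/\sqrt2$, where $e$ is the uniform unit vector and $F_x$ is row $x$ of $F$, normalized. The vanishing row and column sums give $F_x\perp e$ and $\E_xF_x=0$. Thus $\sigma^z=(e^\dagger e+P)/2$, where $P=\E_xF_x^\dagger F_x$ has operator norm $\lambda^2$ and $eP=0$. Since $\rho_x^z$ is a rank-one projection,
\[
 H_{x,s}^z=v_x^z(1+s\sigma^z)^{-1}=\frac1{\sqrt2}\left(\frac e{1+s/2}+(-1)^zF_x(1+sP/2)^{-1}\right).
\]
For $\ln s\in[\Lambda/2,3\Lambda/2]$, this vector is within $(2/s+s\lambda^2/2)/\sqrt2\le2\sqrt\lambda$ of $(-1)^zF_x/\sqrt2$. On that range, initially,
\begin{equation}\label{eq:initial}
 |V_s^z-\tfrac12|\le2\sqrt\lambda,\qquad|\Gamma_s+\tfrac12|\le4\sqrt\lambda.
\end{equation}
Now include the initial workspace state $\theta$. In its Schmidt basis, all matrices are block diagonal, and in each block $\rho_x^z$ and $\sigma^z$ are rescaled by the same factor. By~\eqref{eq:spectral}, each high part is simply tensored with $\theta$. So~\eqref{eq:initial} still holds.

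\paragraph{The final state.}
Append one more message, in which Bob records his output coherently and sends Alice a copy. Afterwards $v_x^z$, $\rho_x^z$ and $\sigma^z$ are block diagonal with respect to the output. By~\eqref{eq:spectral}, each block of $H_{x,s}^z$ has norm at most that of the corresponding block of $v_x^z$. Cauchy--Schwarz gives
\begin{equation}\label{eq:final}
 |\Gamma_s|\le\sum_{k\in\{0,1\}}\sqrt{\Pr_{\mu_0}[\text{output }k]\,\Pr_{\mu_1}[\text{output }k]}\le\frac15.
\end{equation}

From now on, $\E_s$ denotes the average over $\ln s$ uniform in $J_2$. The appended message has one qubit, so its gaps satisfy $\E_sg_s^z\le2/L$. By~\eqref{eq:crude}, it changes $\Gamma_s$ by at most $2\sqrt{2/L}$ on average. For the $r$ original messages we use~\eqref{eq:fine}, whose last terms add up to $r/\sqrt K=1/20$. Comparing~\eqref{eq:initial} with~\eqref{eq:final} and using~\eqref{eq:regime}, we obtain
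\begin{equation}\label{eq:progress}
 \frac15\le\sum_{i=1}^r\E_s\left[\sqrt{g_{i,s}^0\nu_{i,s}^1}+\sqrt{g_{i,s}^1\nu_{i,s}^0}+\sqrt{g_{i,s}^0g_{i,s}^1}\right].
\end{equation}

\paragraph{The weight near a typical scale.}
Put $\eta=I/L$. Fix $z$ and any moment before the appended message. By~\eqref{eq:gaps}, the function $\ln s\mapsto V_s^z$ is within $L^1$ distance $2I$ of its initial value. By~\eqref{eq:initial}, its averages over $J_1$ and over $J_4$ are both within $2\eta+2\sqrt\lambda$ of $1/2$. The function is nonincreasing, so it drops by at most $4(\eta+\sqrt\lambda)$ across $J_2\cup J_3$.

The integral of $V_s^z-V_{Ks}^z$ over $\ln s\in J_2$ equals the difference between the integrals of $V_s^z$ over two intervals of length $\ln K$. One begins at the left end of $J_2$ and the other at the left end of $J_3$. Both lie in $J_2\cup J_3$, because $\ln K\le L$. It follows that, for every $i$ and $z$,
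\begin{equation}\label{eq:window}
 \E_s\nu_{i,s}^z\le\frac{4\ln K}L(\eta+\sqrt\lambda).
\end{equation}

\paragraph{Conclusion.}
By~\eqref{eq:gaps}, $\sum_i\E_sg_{i,s}^z\le2\eta$. Applying Cauchy--Schwarz and~\eqref{eq:window} to~\eqref{eq:progress} gives
\[
 \frac15\le2\sqrt{2\eta\cdot\frac{4r\ln K}L(\eta+\sqrt\lambda)}+2\eta.
\]
If $\eta\ge1/20$, then $I=\Omega(\Lambda)$. Otherwise
\[
 \eta(\eta+\sqrt\lambda)\ge\zeta,\qquad\text{where}\quad\zeta=\frac L{3200\,r\ln K}.
\]
By~\eqref{eq:regime}, $\sqrt\lambda\le\sqrt{\zeta/2}$, and therefore $\eta\ge\sqrt{\zeta/2}$. Hence $I=L\eta=\Omega(\Lambda^{3/2}/\sqrt{r\log r})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ip}]
Restrict $\IP_n$ to inputs $x=(x',1,a)$ and $y=(y',b,1)$, with $x',y'\in\{0,1\}^{n-2}$ and $a,b\in\{0,1\}$. The function becomes $\IP_{n-2}(x',y')\oplus a\oplus b$. Its sign matrix has vanishing row and column sums, and $\lambda=2^{-(n-2)/2}$. Theorem~\ref{thm:spectral} gives the lower bound when $c$ is small enough.

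For the upper bound, Alice can send her input in one message, at cost $O(n)$. This suffices when $r=O(n)$. For larger $r$, apply Theorem~\ref{thm:main}(a) to this protocol with $q=n$ and $T=\Theta(r)$.
\end{proof}

\section{The Rate for a Fixed Function}

When constants may depend on $f$, the whole path can be replaced by a single link whose direction of rotation is correlated with the output.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
If $f(x,y)=a(x)\oplus b(y)$, Alice sends $a(x)$. On $f^{-1}(z)$, each party's input determines this bit, so the cost is zero by Lemma~\ref{lem:sectors}.

Otherwise some $2\times2$ submatrix of $f$ has an odd number of ones. Up to relabeling inputs and output, it is $\AND$. By~\cite[Theorem~1.1]{YZ26}, every protocol for $\AND$ with at most $r$ messages and error at most $1/3$ costs $\Omega(1/r)$ under the uniform distribution on the three zero inputs. This gives the lower bound.

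For the upper bound, note that rank-one sign matrices span all real matrices and are closed under negation. Hence there are $\beta\in(0,1]$, a finite distribution $(p_k)$, and signs $A_k(x),B_k(y)$ such that
\[
 \sum_kp_kA_k(x)B_k(y)=\beta(-1)^{f(x,y)}.
\]
The parties share $\ket\xi=\sum_k\sqrt{p_k}\ket k\ket k$, which takes one free message. Bob holds a coin with basis $\ket\circ,\ket0,\ket1$. On inputs in $f^{-1}(z)$, in the branch that has not yet stopped, the coin before step $t$ will be $\sqrt{b_t}\ket\circ+a_t\ket z$. Step $t$ uses an angle $\varphi_t$ and runs as follows.
\begin{enumerate}
\item Bob sends a copy of the coin. If it is $\circ$, they wait until item~4. If it is a bit $d$, they apply the phases $A_k(x)^d$ and $B_k(y)^d$ to their halves of $\ket\xi$.
\item Alice sends her copy of $d$, remembering that the coin is not $\circ$. Bob applies
\[
 \ket{00}\mapsto\cos\varphi_t\ket{00}-\sin\varphi_t\ket{11},\qquad
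 \ket{11}\mapsto\cos\varphi_t\ket{11}+\sin\varphi_t\ket{00}
\]
and returns her copy. They apply the phases again, using the new value of $d$.
\item Alice sends her half of the shared state. Bob tests coherently whether the state is $\ket\xi$, and returns her half with a copy of the result. If the test fails, they stop: all later messages are blank, and Bob outputs $1-d$.
\item If they have not stopped, Alice returns her copy of the coin, and Bob erases it.
\end{enumerate}

If $d$ did not change, the phases cancel and the test passes. An output given on failure is therefore correct. If $d$ changed, the phases were applied exactly once, and the amplitude of passing is $\beta(-1)^z$. The coin in the continuing branch is thus
\[
 \sqrt{b_t}\ket\circ+a_t\bigl(\cos\varphi_t\ket z-\beta\sin\varphi_t\ket{1-z}\bigr).
\]
Put
\[
 a_{t+1}=a_t(\cos\varphi_t+\beta\sin\varphi_t),\qquad
 b_{t+1}=b_t-2\beta a_t^2\sin\varphi_t\cos\varphi_t.
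\]
Provided that $b_{t+1}\ge0$, the two coin vectors have the same Gram matrix as the vectors $\sqrt{b_{t+1}}\ket\circ+a_{t+1}\ket z$. Bob ends the step by applying the corresponding unitary, which does not depend on $z$.

As in Lemma~\ref{lem:hop}, the messages in items~1, 2 and~4 are free, because the coin registers are in an input-independent pure state in each sector where something is sent. The messages in item~3 are free unless $d$ changed. By Lemma~\ref{lem:sectors}, the step costs $O_f(a_t^2\sin^2\varphi_t)$.

Let $t_0=\lceil2/\beta^2\rceil$ and $T>t_0$. Run the steps $t=t_0,\dots,T-1$ with $\tan\varphi_t=2/(\beta t)\le\beta$. The recurrences are linear in $(a_t^2,b_t)$, so we can choose the initial values to satisfy $b_T=0$ and $a_{t_0}^2+b_{t_0}=1$. Since $b_t$ decreases, every $b_t$ is nonnegative. At the end, the continuing branch has coin $\ket z$, so the protocol makes no error. Moreover
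\[
 \frac{a_{t+1}^2}{a_t^2}=\frac{(1+\beta\tan\varphi_t)^2}{1+\tan^2\varphi_t}\ge1+\beta\tan\varphi_t=\frac{t+2}t.
\]
Together with $a_T\le1$, this gives $a_t^2\le t(t+1)/T^2$. Each step therefore costs $O_f(T^{-2})$.

The initial coin is prepared as in Lemma~\ref{lem:prepare}. In a branch of weight $a_{t_0}^2=O_f(T^{-2})$, Alice sends her input, Bob sets the coin to $f(x,y)$, and the transmission is undone. The total cost is $O_f(1/T)$, with $O(T)+O_f(1)$ messages. Taking $T=\Theta(r)$ proves the upper bound for large $r$. For the finitely many smaller $r$, Alice simply sends her input.
\end{proof}

\end{document}
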